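# Bias cancellation and attainable rates in Gaussian-kernel circular regression with mixed covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The product-kernel estimator of a circular regression function has one bias term from the continuous covariates and another from the categorical ones. We study how far these terms can cancel, for the Gaussian kernel and the cosine loss. We assume smooth models with a positive design density, bounded first derivatives and nondegenerate errors.

For one continuous and one binary covariate, we classify the rates, provided that the two regression curves are not both constant, identical, or everywhere antipodal. On any sufficiently long interval, the best risk attainable with a small continuous bandwidth has exact order $n^{-4/5}$, $n^{-8/9}$, $n^{-12/13}$ or $n^{-1}$. All four rates occur, and we characterize the models that produce each. Any improvement on $n^{-4/5}$ requires the curves to be antipodal somewhere.

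With $k$ continuous covariates and any positive number of factors, we give models in which every covariate is relevant and fixed bandwidths yield risk $O(n^{-1})$. In contrast, if the regression function depends on both types of covariate and stays in an open half-circle, no deterministic bandwidths improve on $n^{-4/(4+k)}$. Hold-out cross-validation attains the four rates, the last up to a logarithm. An idealized pooled-residual bootstrap can lose a factor $n^{1/5}$.

**Keywords:** Kernel smoothing; Circular data; Categorical covariates; Lower bounds; Bandwidth selection.

## 1. Introduction

Directions are often recorded together with both measurements and labels. In a pointing experiment, for instance, the angular error may depend on the distance to the target and on the sensory condition. A product kernel handles such data by averaging over nearby distances and, with smaller weight, over the other conditions. Each average introduces a bias.

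Kernel estimators for circular responses were studied by Di Marzio et al. (2013) and Meilán-Vila et al. (2021). Nguyen et al. (2023) obtained adaptive upper bounds and minimax lower bounds for one continuous covariate. For real responses, smoothing over mixed covariates was developed by Racine and Li (2004) and Hall et al. (2007). Francisco-Fernández and Meilán-Vila (2026) combined these two lines of work. With $k$ continuous covariates, a continuous bandwidth $h$ and a categorical bandwidth $\lambda$, they found bias terms of orders $h^2$ and $\lambda$ and a variance of order $1/(nh^k)$. Balancing these gives a risk of order at most $n^{-4/(4+k)}$. The expansion leaves open whether the two bias terms can offset each other on the whole covariate space, and how much could be gained if they do.

Related gains are known in density estimation. A bandwidth that varies with the estimation point can remove the bias at suitable points (Hazelton, 1998; Sain and Scott, 2002). Kernels taking negative values give parametric rates for band-limited densities (Chacón et al., 2007; Tsuruta, 2026). The mechanism studied here uses a positive kernel and a single pair of bandwidths. It arises because one category can pull another clockwise in part of the covariate space and counterclockwise elsewhere, although their curves never meet.

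Under the regularity conditions of Section 2, we prove the following.

1. In every dimension, there are explicit models whose smoothing bias vanishes identically along a whole curve of bandwidths. The risk is then $O(n^{-1})$, without trimming.
2. If the regression function depends on both types of covariate and stays in an open half-circle, the rate $n^{-4/(4+k)}$ cannot be improved by any deterministic bandwidths.
3. For one continuous and one binary covariate, exactly four rates are possible. This is the main result. It concerns small $h$, a loss on a long interval, and curves that are not both constant, identical, or everywhere antipodal. The best bias has order $h^2$, $h^4$ or $h^6$, or else it is exactly zero.
4. Hold-out cross-validation adapts to these rates, up to a logarithm in the last case. An idealized form of the bootstrap selector of Francisco-Fernández and Meilán-Vila (2026) need not do so.

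These rates describe the estimator at each fixed model, and are not minimax rates. The fast ones require a design density matched to the regression function. To our knowledge, they have not been identified before.

Section 2 sets out the model and reduces the risk to a deterministic quantity. Section 3 contains the example, the lower bound and the classification. Section 4 treats bandwidth selection, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2. The model, the estimator and its risk

Let $(X_j,Z_j,\Theta_j)$, $j=1,\dots,n$, be independent copies of $(X,Z,\Theta)$. Here $X\in\mathbb R^k$, the vector $Z$ takes values in a finite set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_p$, and $(X,Z)$ has density $f$. We assume
$$
\Theta=m(X,Z)+\varepsilon \pmod{2\pi},\qquad \mathbb E(\sin\varepsilon\mid X,Z)=0,
$$
and write $\ell(x,z)=\mathbb E(\cos\varepsilon\mid X=x,Z=z)$. Put
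$$
g=\ell f,\qquad F=g\,e^{im}.
$$
Derivatives are taken in $x$ unless stated otherwise. We use two conditions.

**(A1)** The functions $f$ and $\ell$ are positive and infinitely differentiable on $\mathbb R^k$, and $m$ has an infinitely differentiable real-valued version. The functions $f$, $\nabla g$ and $\nabla m$ are bounded.

**(A2)** The eigenvalues of the conditional covariance matrix of $(\cos\varepsilon,\sin\varepsilon)$ given $(X,Z)$ are at least some $\sigma_0^2>0$.

Condition (A2) holds for von Mises errors with bounded concentration.

Let $K_h$ be the $N(0,h^2I_k)$ density and let $d$ be the Hamming distance. For $H=(h,\lambda)\in(0,\infty)\times[0,1]$, the Nadaraya–Watson estimator is
$$
\hat m_H=\arg\hat F_H,\qquad \hat F_H(x,z)=\frac1n\sum_{j=1}^nK_h(x-X_j)\,\lambda^{d(z,Z_j)}e^{i\Theta_j},
$$
with $0^0=1$ and $\arg 0=0$. When every factor has $c$ levels, the categorical weights are proportional to those of Aitchison and Aitken (1976) with parameter $(c-1)\lambda/\{1+(c-1)\lambda\}$. These are the kernels used in the numerical work of Francisco-Fernández and Meilán-Vila (2026).

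For a closed ball $I$ centered at the origin, define
$$
R_n(H)=\mathbb E\sum_z\int_I\big\{1-\cos[\hat m_H(x,z)-m(x,z)]\big\}f(x,z)\,dx,
$$
$$
R_n^*(h_0)=\inf_{0<h<h_0,\ 0\le\lambda\le1}R_n(H).
$$
The *untrimmed* risk has $\mathbb R^k$ in place of $I$. It is at least $R_n(H)$, so all our lower bounds apply to it. We write $\|u\|_I^2=\sum_z\int_Iu^2\,dx$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model and on $I$, and statements involving $n$ hold for all large $n$.

The smoothing bias is measured by
$$
b_H=\operatorname{Im}(\bar F F_H),\qquad F_H(\cdot,z)=\mathbb E\hat F_H(\cdot,z)=\sum_{\tilde z}\lambda^{d(z,\tilde z)}K_h*F(\cdot,\tilde z).
$$

**Proposition 2.1.** *Assume (A1)–(A2) and fix $I$. Uniformly in $\lambda\in[0,1]$ and in the stated ranges of $h$,*
$$
R_n(H)\gtrsim\|b_H\|_I^2+\frac1{1+nh^k}\quad(h\le1),\qquad R_n(H)\gtrsim\|h^kb_H\|_I^2\quad(h\ge1).
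$$
*There is also $\delta>0$ such that, uniformly in $h,\lambda\le\delta$,*
$$
R_n(H)\lesssim\|b_H\|_I^2+\frac1{nh^k}.
$$

**Remark 2.1.** Put $t=h^2/2$. Uniformly on $I$,
$$
b_H=t\operatorname{div}(g^2\nabla m)+\lambda S+O(t^2+\lambda^2),\tag{1}
$$
where
$$
S(x,z)=\sum_{d(z,\tilde z)=1}g(x,z)g(x,\tilde z)\sin[m(x,\tilde z)-m(x,z)].
$$
After division by $g^2$, the leading terms are those of Theorem 2.1 in Francisco-Fernández and Meilán-Vila (2026).

## 3. Attainable rates of convergence

### 3.1 An example with parametric risk

Let $\phi$ be the standard normal density on $\mathbb R^k$.

**Theorem 3.1.** *Let $k,p\ge1$ and suppose that every factor has $c\ge2$ levels. Let $a\in\mathbb R^k$. Let $s(z)=\sum_{l=1}^ps_l(z_l)$, where each $s_l$ sums to zero over $\mathcal Z_l$ and $s$ never vanishes. Suppose that $\ell$ is bounded away from zero and*
$$
m(x,z)=\operatorname{atan2}\{s(z),a^\top x\},\qquad f(x,z)\propto\frac{\phi(x)\sqrt{(a^\top x)^2+s(z)^2}}{\ell(x,z)}.
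$$
*Then, for every fixed $h>0$ and $\lambda=h^2/(c+h^2)$, we have $\arg F_H=m$ everywhere, and the untrimmed risk of $\hat m_H$ is $O(n^{-1})$.*

**Remark 3.1.** Every covariate is relevant if all entries of $a$ are nonzero and no $s_l$ is identically zero. The function $m$ is the mean direction of a projected linear model (Presnell et al., 1998). The simplest case is $m(x,z)=\operatorname{atan2}(z,x)$ with $z=\pm1$. Continuous smoothing shrinks $x$, and categorical smoothing shrinks $z$. If both shrink by the same factor, the angle is unchanged. The two shrinkage formulas are the classical actions of the Gaussian and two-point noise operators on linear functions (see Beckner, 1975).

### 3.2 A lower bound

**Theorem 3.2.** *Assume (A1)–(A2). Suppose that $\nabla m\not\equiv0$ and, if $p\ge1$, that $e^{im}$ depends on $z$.*

*(a) Suppose that a smooth version of $m$ satisfies $|m(x,z)-m(x,\tilde z)|<\pi$ for all $x,z,\tilde z$. Then there is $h_0>0$ such that, for every sufficiently large $I$,*
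$$
R_n^*(h_0)\asymp n^{-4/(4+k)}.
$$

*(b) If $m$ takes its values in an open half-circle, the same holds with $h_0=\infty$.*

**Remark 3.2.** The hypothesis of (a) is automatic when there is no factor. The proof also shows that the leading terms of (1) could not cancel everywhere if $\sin u$ were replaced by $u$, as it is for a real response. Under (A1), cancellation of these terms on the whole space therefore needs both a circular response and a categorical covariate.

### 3.3 One continuous and one binary covariate

Let $k=1$ and $\mathcal Z=\{-1,1\}$. Write $m_\pm$, $g_\pm$ and $F_\pm$ for the functions at the two levels. We exclude degenerate curves:

**(A3)** The curves $m_+$ and $m_-$ are not both constant, and $\sin(m_+-m_-)\not\equiv0$.

Write $b(t,\lambda)$ for $b_H$, where $t=h^2/2$. This function is affine in $\lambda$, so it is defined for all real $\lambda$. The *order* $\nu$ of the model is the supremum of the integers $r\ge1$ for which there is a polynomial $\Lambda$ with $\Lambda(0)=0$, $\Lambda'(0)\ge0$ and
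$$
b(t,\Lambda(t))=O(t^r)\quad\text{as }t\downarrow0,\text{ at every }(x,z).
$$

**Theorem 3.3.** *Let $k=1$ and $\mathcal Z=\{-1,1\}$, and assume (A1)–(A3). Then $\nu\in\{1,2,3,\infty\}$. There is $h_0>0$ such that, for every sufficiently large $I$,*
$$
R_n^*(h_0)\asymp
\begin{cases}
n^{-4/5},&\nu=1,\\
n^{-8/9},&\nu=2,\\
n^{-12/13},&\nu=3,\\
n^{-1},&\nu=\infty.
\end{cases}
$$
*The orders are characterized as follows.*

*(a) $\nu\ge2$ if and only if, for some $\gamma>0$ and some function $J$,*
$$
g_+^2m_+'=-g_-^2m_-'=J,\qquad J'=\gamma g_+g_-\sin(m_+-m_-).\tag{2}
$$
*In that case $m_+(x)-m_-(x)=\pi\pmod{2\pi}$ for some $x$.*

*(b) $\nu\ge3$ if and only if $F_z=\alpha A+z\beta B$, where $\alpha,\beta\in\mathbb C$, the functions $A,B$ are real, $W=A'B-AB'$ never vanishes, and*
$$
A''=(V-2\gamma)A,\qquad B''=VB,\qquad V=\mathrm{const}-\kappa\log|W|\tag{3}
$$
*for some $\gamma>0$ and $\kappa\ne0$.*

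*(c) $\nu\ge4$ if and only if*
$$
F_z(x)=\{\alpha(x-x_0)+z\beta\}\,e^{-(x-x_0)^2/(2\tau^2)}\tag{4}
$$
*for some $\alpha,\beta\in\mathbb C$, $x_0\in\mathbb R$ and $\tau>0$. In that case $b_H\equiv0$ whenever $\lambda=h^2/(2\tau^2+h^2)$, so $\nu=\infty$.*

**Theorem 3.4.** *Each of the orders $1,2,3,\infty$ occurs in a model that satisfies (A1)–(A3) and has von Mises errors of constant concentration. Moreover, any two smooth curves on a compact interval with $m_+'>0>m_-'$ are restrictions of the curves of such a model with $\nu=2$.*

**Remark 3.3.** Where $g_+=g_-$ is constant, (2) gives the stationary sine-Gordon equation $u''=2\gamma\sin u$ for $u=m_+-m_-$. Theorem 3.4 covers the curves $2\pi x$ and $2\pi(1-x)$ from the simulations of Francisco-Fernández and Meilán-Vila (2026), although with a different design.

System (3) resembles the logarithmic Schrödinger equation of Białynicki-Birula and Mycielski (1976), with a Wronskian in place of the squared modulus. Like that equation, it has a Gaussian solution, which gives (4). The rate $n^{-12/13}$ occurs because (3) also has a decaying solution of a different form. We construct one by a shooting argument.

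## 4. Bandwidth selection

### 4.1 Cross-validation

The fast rates can be reached without knowing $\nu$. Let $(\tilde X_j,\tilde Z_j,\tilde\Theta_j)$, $j\le n$, be an independent validation sample. Let $\mathcal H_n$ consist of the points of $(0,1]\times[0,1]$ whose coordinates are multiples of $1/n$. Choose $\hat H\in\mathcal H_n$ to minimize
$$
\sum_{j=1}^n\mathbf 1\{\tilde X_j\in I\}\big\{1-\cos[\tilde\Theta_j-\hat m_H(\tilde X_j,\tilde Z_j)]\big\}.
$$

**Proposition 4.1.** *Under the assumptions of Theorem 3.3, the risk of $\hat m_{\hat H}$ on $I$ is $O(n^{-4\nu/(4\nu+1)})$ if $\nu\le3$, and $O(n^{-1}\log n)$ if $\nu=\infty$. The latter bound also holds in the models of Theorem 3.1 that satisfy (A1)–(A2).*

### 4.2 Pooled-residual bootstrap

The bootstrap selector of Francisco-Fernández and Meilán-Vila (2026) draws residuals from a single pool, so its errors do not depend on the covariates. We consider an idealized version in which the pilot fit and the law of the pool are exact. Its criterion $R_n^{\mathrm{pool}}(H)$ is the risk $R_n(H)$ in the model with the same $f$ and $m$, but with errors drawn independently of $(X,Z)$ from the marginal law of $\varepsilon$.

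**Proposition 4.2.** *In Theorem 3.1, take $k=p=1$, $z=\pm1$ and $m(x,z)=\operatorname{atan2}(z,x)$. Let the errors be von Mises, with a different constant concentration at each level. There is $h_0>0$ such that the following holds for every sufficiently large $I$. If $H_n$ minimizes $R_n^{\mathrm{pool}}$ over $(0,h_0)\times[0,1]$ up to a constant factor, then*
$$
R_n(H_n)\gtrsim n^{-4/5},\qquad\text{whereas}\qquad R_n^*(h_0)\asymp n^{-1}.
$$

## 5. Discussion

For a circular response, borrowing from another category can correct the bias of continuous smoothing on the whole covariate space. Theorem 3.3 gives the exact extent of this correction for one continuous and one binary covariate. Theorem 3.2 shows when it is unavailable. In particular, if all mean angular errors are smaller than $\pi/2$ in absolute value, then under the assumptions of that theorem deterministic tuning cannot improve the usual rate.

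The classification concerns small $h$. For antipodal models we do not exclude further gains at particular large bandwidths. It also needs a long interval, since on a short one the bias can be small for local reasons, such as a linear curve over a locally constant $g$. Section 4 treats sample splitting and an idealized bootstrap, and does not cover leave-one-out cross-validation or an estimated pilot. We do not know the full list of rates for three or more levels, for several continuous covariates, or for other kernels.

# Supplementary Material

## A. Proofs

We use two elementary facts.

*Smoothness.* Write $P_tu=K_h*u$ for $t=h^2/2$. If $u$ is bounded and infinitely differentiable, then $P_tu(x)$ is infinitely differentiable on $[0,\infty)\times\mathbb R^k$ and $\partial_tP_tu=\Delta P_tu$. To see this near a point, split $u$ into a smooth compactly supported part and a part that vanishes near the point. The contribution of the second part, and of each of its derivatives, is exponentially small in $1/t$. Taylor expansions in $t$ are therefore locally uniform in $x$. Since $\operatorname{Im}(\bar F\Delta F)=\operatorname{div}(g^2\nabla m)$, this gives (1).

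*Compactness.* Let $u_\theta$ be continuous functions, none identically zero, indexed by a compact set. Suppose that $\theta\mapsto u_\theta$ is continuous for locally uniform convergence. Then $\inf_\theta\|u_\theta\|_I>0$ for all large $I$. Indeed, the open sets $\{\theta:\|u_\theta\|_I>0\}$ increase with $I$ and cover the index set.

### A.1 Proof of Proposition 2.1

Fix $x\in I$ and $z$. All bounds below are uniform in these, and $f$ and $g$ are bounded above and below on $I$.

*Bias.* We have $\operatorname{Im}(\bar F\hat F_H)=g|\hat F_H|\sin(\hat m_H-m)$. The Cauchy–Schwarz inequality and $\sin^2u\le2(1-\cos u)$ give
$$
b_H^2\le2g^2\,\mathbb E|\hat F_H|^2\;\mathbb E\{1-\cos(\hat m_H-m)\}.
$$
For $h\ge1$ we have $|\hat F_H|\le h^{-k}$, which proves the second lower bound. Since $f$ is bounded, $\mathbb E|\hat F_H|^2\lesssim1+1/(nh^k)$. Thus $R_n(H)\gtrsim\|b_H\|_I^2$ when $nh^k\ge1$. When $nh^k<1$, the same inequality follows from the variance bound below, because $b_H$ is bounded.

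*Variance.* Suppose that every category occurs in the sample. Let $w_j$ be the kernel weights, normalized to sum to one. Since $|\sum_jw_je^{i\Theta_j}|\le1$,
$$
|\sin(\hat m_H-m)|\ge\Big|\sum_jw_j\sin\{\Theta_j-m(x,z)\}\Big|.
$$
By (A2), the last sum has variance at least $\sigma_0^2\sum_jw_j^2$ given the covariates. Grouping the weights by category gives
$$
\sum_jw_j^2\ge\frac1{|\mathcal Z|}\min_{\tilde z}Q_{\tilde z}(h),\qquad
Q_{\tilde z}(h)=\frac{\sum_{Z_j=\tilde z}e^{-|x-X_j|^2/h^2}}{\big(\sum_{Z_j=\tilde z}e^{-|x-X_j|^2/(2h^2)}\big)^2}.
$$
The function $\psi(u)=\log\sum_{Z_j=\tilde z}e^{-u|x-X_j|^2/2}$ is convex, and $\log Q_{\tilde z}(h)=\psi(2h^{-2})-2\psi(h^{-2})$. Hence $Q_{\tilde z}$ is nonincreasing in $h$.

Let $h\le1$ and put $h_1=\max\{h,(M/n)^{1/k}\}$, where $M$ is a large constant and $n\ge M$. Both sums in $Q_{\tilde z}(h_1)$ have means of order $nh_1^k\ge M$, and their variances do not exceed their means. By Chebyshev's inequality, with probability at least $1/2$ all these sums are within a factor two of their means. On that event every category occurs, and
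$$
\min_{\tilde z}Q_{\tilde z}(h)\ge\min_{\tilde z}Q_{\tilde z}(h_1)\gtrsim\frac1{nh_1^k}.
$$
This proves $R_n(H)\gtrsim1/(1+nh^k)$.

*Upper bound.* For nonzero complex numbers, $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$. Hence, whenever $F_H\neq0$,
$$
1-\cos(\hat m_H-\arg F_H)\le\frac{2|\hat F_H-F_H|^2}{|F_H|^2}.\tag{S1}
$$
This also holds if $\hat F_H=0$. For small $h$ and $\lambda$, the function $\operatorname{Re}(\bar FF_H)$ is bounded below by a positive constant on $I$. The right side of (S1) then has expectation $O(1/(nh^k))$, and
$$
1-\cos(\arg F_H-m)\le\sin^2(\arg F_H-m)\lesssim b_H^2.
$$
The inequality $1-\cos(u+v)\le2(1-\cos u)+2(1-\cos v)$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Here $F$ is a positive constant multiple of $\phi(x)\{a^\top x+is(z)\}$. Let $v=1+h^2$, and let $\phi_v$ be the $N(0,vI_k)$ density. Then
$$
K_h*\phi=\phi_v,\qquad K_h*(x\phi)=-\nabla\phi_v=x\phi_v/v.
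$$
Put $D=1+(c-1)\lambda$. Since each $s_l$ sums to zero,
$$
\sum_{\tilde z}\lambda^{d(z,\tilde z)}=D^p,\qquad\sum_{\tilde z}\lambda^{d(z,\tilde z)}s(\tilde z)=D^{p-1}(1-\lambda)s(z).
$$
The choice of $\lambda$ makes $(1-\lambda)/D=1/v$. Thus $F_H$ is a positive constant multiple of $\phi_v(x)\{a^\top x+is(z)\}$, and $\arg F_H=m$.

In the rest of the proof, constants may depend on $h$. We have $f\lesssim(1+|x|)\phi$, and $K_h^2$ is proportional to $K_{h/\sqrt2}$. Therefore
$$
\mathbb E|\hat F_H-F_H|^2\lesssim n^{-1}(1+|x|)e^{-|x|^2/(2+h^2)}.
$$
Since $s$ never vanishes, $|F_H|^2\gtrsim e^{-|x|^2/(1+h^2)}$. By (S1), the untrimmed risk is at most a constant times
$$
\frac1n\int(1+|x|)^2\exp\Big[-|x|^2\Big\{\frac12-\frac1{(1+h^2)(2+h^2)}\Big\}\Big]dx.
$$
The integral is finite for every $h>0$. ∎

### A.3 Proof of Theorem 3.2

The upper bound follows from (1) and Proposition 2.1, with $\lambda=0$ and $h\asymp n^{-1/(4+k)}$. We prove the lower bounds. If $p=0$, set $\lambda=0$ throughout.

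Put $\psi=\arctan m$, and let a tilde denote evaluation at a second point. If $|\tilde m-m|<\pi$, then
$$
(\tilde\psi-\psi)\sin(\tilde m-m)\ge0,\quad\text{with equality only if }\tilde m=m.\tag{S2}
$$

*(a)* Let $t,\lambda\ge0$ with $t+\lambda=1$. Let $\chi$ be smooth, compactly supported and equal to one near the origin. Integrate by parts in $x$ and symmetrize in $z$. As $r\to\infty$,
$$
\sum_z\int\chi(x/r)\,\psi\,\{t\operatorname{div}(g^2\nabla m)+\lambda S\}\,dx
$$
converges to
$$
-t\sum_z\int\frac{g^2|\nabla m|^2}{1+m^2}\,dx-\frac\lambda2\sum_{d(z,\tilde z)=1}\int g\tilde g\,(\tilde\psi-\psi)\sin(\tilde m-m)\,dx.
$$
The term containing $\nabla\chi$ is $O(1/r)$, because $g^2$ is integrable and $\psi\nabla m$ is bounded. The limit is strictly negative by (S2) and the dependence of $m$ on both arguments. Consequently,
$$
t\operatorname{div}(g^2\nabla m)+\lambda S\not\equiv0.\tag{S3}
$$
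By compactness and (1), there are a ball $I$ and $\delta\in(0,1)$ such that $\|b_H\|_I\gtrsim h^2+\lambda$ for $h,\lambda\le\delta$. In this range, Proposition 2.1 gives
$$
R_n(H)\gtrsim h^4+\frac1{1+nh^k}\gtrsim n^{-4/(4+k)}.
$$

At $h=0$ and $\lambda\in[\delta,1]$, symmetrization and (S2) give $\sum_z\int\psi b_H\,dx<0$, so $b_H\not\equiv0$. After enlarging $I$, compactness and uniform continuity provide $h_0\in(0,\delta]$ such that $\|b_H\|_I\gtrsim1$ for $h\le h_0$ and $\lambda\ge\delta$. In that range $R_n(H)\gtrsim1$. These lower bounds persist on larger balls.

*(b)* Choose a version of $m$ with values in an open interval of length $\pi$. Since $F$ is integrable, $H\mapsto(1+h)^kb_H$ extends continuously to $[0,\infty]\times[0,1]$, with $(1+h)^kK_h$ replaced by $(2\pi)^{-k/2}$ at $h=\infty$. For $0<h\le\infty$,
$$
\sum_z\int\psi\,(1+h)^kb_H\,dx=-\frac12\sum_{z,\tilde z}\lambda^{d(z,\tilde z)}\iint(1+h)^kK_h(x-\tilde x)\,g\tilde g\,(\tilde\psi-\psi)\sin(\tilde m-m)\,dx\,d\tilde x.
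$$
This is negative by (S2). Together with the case $h=0$ above, it shows that $(1+h)^kb_H\not\equiv0$ outside $[0,\delta)^2$. Compactness and Proposition 2.1 give $R_n(H)\gtrsim1$ there, for large $I$. Part (a) covers the remaining bandwidths. ∎

### A.4 Proof of Theorem 3.3

The functions $g_\pm$ are integrable with bounded derivatives, so they tend to zero at $\pm\infty$. Also, $F_\pm'$ is bounded. We have
$$
b(t,\lambda)(\cdot,z)=\operatorname{Im}\{\bar F_z(P_tF_z+\lambda P_tF_{-z})\}.\tag{S4}
$$
Write $\Lambda(t)=\gamma t+\eta t^2+\cdots$.

**Step 1: part (a).** The coefficient of $t$ in $b(t,\Lambda(t))$ vanishes if and only if
$$
(g_z^2m_z')'+\gamma g_+g_-\sin(m_{-z}-m_z)=0,\qquad z=\pm1.
$$
Adding these equations shows that $g_+^2m_+'+g_-^2m_-'$ is constant. It tends to zero at infinity, so it is zero. This gives (2), and $J\not\equiv0$ by (A3). If $\gamma=0$, then $J$ is constant and hence zero. So $\gamma>0$. The converse is immediate.

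If the curves are never antipodal, they have smooth versions with $|m_+-m_-|<\pi$. Then (S3) gives $\nu=1$.

**Step 2: part (b).** Suppose that $\nu\ge3$. Define $(\mathcal Lu)_z=u_z''+\gamma u_{-z}$. Since the coefficient of $t$ vanishes and $F_z\ne0$,
$$
(\mathcal LF)_z=V_zF_z\tag{S5}
$$
for real smooth functions $V_\pm$. It follows that
$$
(\mathcal L^2F)_z=(V_z''+V_z^2)F_z+2V_z'F_z'+\gamma(V_{-z}-V_z)F_{-z}.
$$
Twice the coefficient of $t^2$ is $\operatorname{Im}[\bar F_z\{(\mathcal L^2F)_z+2\eta F_{-z}\}]$. By (2),
$$
\operatorname{Im}(\bar F_zF_z')=zJ,\qquad\gamma\operatorname{Im}(\bar F_zF_{-z})=-zJ'.
$$
With $\kappa=-\eta/\gamma$, the coefficient of $t^2$ therefore vanishes if and only if $2V_z'J=(V_{-z}-V_z-2\kappa)J'$ for both $z$. Taking the sum and the difference, this is equivalent to
$$
(V_++V_-)'J=-2\kappa J',\qquad(V_+-V_-)J=C_0\tag{S6}
$$
for a constant $C_0$.

*We claim that $C_0=0$.* Otherwise $J$ never vanishes, and for one value of $z$,
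$$
V_z=\frac{|C_0|}{2|J|}-\kappa\log|J|+\mathrm{const}.
$$
Since $|J|\lesssim g_z^2\to0$, we get $V_z\gtrsim g_z^{-2}$ for large $x$. Multiply (S5) by $e^{-im_z}$ and take real parts:
$$
g_z''=\{V_z+(m_z')^2\}g_z-\gamma g_{-z}\cos(m_+-m_-).\tag{S7}
$$
Thus $g_z''\to\infty$, which contradicts the boundedness of $g_z'$.

*We claim that $\kappa\ne0$.* Otherwise, by (S6), $V_+$ and $V_-$ equal a common constant on each interval where $J\ne0$. Take one such interval, and let $\Omega$ be the largest open interval containing it on which $V_\pm$ keep that value. On $\Omega$, system (S5) has constant coefficients, so $J$ agrees there with a nonzero entire function.

Suppose that $\Omega$ has a finite endpoint. Then $J$ or one of its derivatives is nonzero at that point. Hence $J\neq0$ in a punctured neighborhood, and continuity of $V_\pm$ contradicts the maximality of $\Omega$. So $\Omega=\mathbb R$. Now $F_+-F_-$ solves $u''=\mathrm{const}\cdot u$ on the line and tends to zero at both ends. It is therefore zero, contrary to (A3).

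The first equation of (S6) is now a homogeneous linear equation for $J$. Since $J\not\equiv0$, it never vanishes, and $V_+=V_-$ everywhere. Put $V=V_++\gamma$. By (S5), the functions $(F_++F_-)/2$ and $(F_+-F_-)/2$ solve the two differential equations in (3).

For each of these functions, the Wronskian of its real and imaginary parts is constant and tends to zero. Each is therefore a complex multiple of a real solution, so $F_z=\alpha A+z\beta B$. Then $J=-\operatorname{Im}(\bar\alpha\beta)W$. It follows that $\operatorname{Im}(\bar\alpha\beta)\ne0$ and that $W$ never vanishes, and (S6) gives the formula for $V$.

Conversely, (3) implies (S5) and (S6) with $V_\pm=V-\gamma$. Taking $\eta=-\gamma\kappa$ shows that $\nu\ge3$.

**Step 3: part (c).** Suppose that $\nu\ge4$, and apply Step 2 with a corresponding $\Lambda$. Equation (S4) becomes
$$
b(t,\lambda)(\cdot,z)=z\operatorname{Im}(\bar\alpha\beta)\{(1-\lambda)A\,P_tB-(1+\lambda)B\,P_tA\}.
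$$
The zeros of $AB$ are isolated. On an interval that contains none of them,
$$
\log\frac{P_tA}A-\log\frac{P_tB}B=\log\frac{1-\Lambda(t)}{1+\Lambda(t)}+O(t^4).\tag{S8}
$$
Put $r_A=A'/A$ and $r_B=B'/B$. From (3), $W'=-2\gamma AB$, and hence
$$
(r_A-r_B)V'=2\gamma\kappa.\tag{S9}
$$
In particular, $V'\ne0$ on the interval.

For $u\in\{A,B\}$, the function $\varphi=\log|P_tu|$ satisfies $\partial_t\varphi=\varphi''+(\varphi')^2$. Its first three time derivatives at $t=0$ are
$$
\varphi_1=u''/u,\qquad\varphi_2=V''+2r_uV',\qquad\varphi_3=\varphi_2''+2r_u\varphi_2'+2(V')^2.
$$
By (S9), the two functions $\varphi_2$ differ by a constant. By (S8), so do the two functions $\varphi_3$. Thus $(r_A-r_B)(V''+2r_AV')'$ is constant. Using (S9) again and integrating,
$$
V''+2r_AV'=C_1V+C_2.\tag{S10}
$$
Next, differentiate (S9) and use $(r_A-r_B)'=-2\gamma-(r_A^2-r_B^2)$. This gives
$$
V''=2r_AV'-2\gamma\kappa+(V')^2/\kappa.\tag{S11}
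$$

Since $V'\ne0$, we may write $(V')^2=G(V)$ and $2r_AV'=N(V)$. Let a dot denote $d/dV$, so that $\dot G=2V''$. By (S10) and (S11),
$$
\dot G=G/\kappa+C_1V+C_2-2\gamma\kappa,\qquad N=C_1V+C_2-\dot G/2.
$$
Hence, for some constant $C_3$, both $G-C_3e^{V/\kappa}$ and $N+C_3e^{V/\kappa}/(2\kappa)$ are affine in $V$. The Riccati equation $r_A'+r_A^2=V-2\gamma$ reads
$$
2\dot NG-N\dot G+N^2=4(V-2\gamma)G.
$$
The functions $V^je^{lV/\kappa}$ are linearly independent on any interval. The coefficient of $e^{2V/\kappa}$ is zero on the right, and on the left it is
$$
\frac{C_3^2}{\kappa^2}\Big(-1+\frac12+\frac14\Big).
$$
So $C_3=0$, and $V''=\dot G/2$ is constant on the interval. By continuity, $V'''=0$ on $\mathbb R$.

Thus $\log|W|$ is a polynomial of degree at most two. Since $W\to0$ at both ends, $W=W_0e^{-(x-x_0)^2/\tau^2}$. It follows that
$$
AB=\frac{(x-x_0)W}{\gamma\tau^2},\qquad\frac{(A/B)'}{A/B}=\frac{\gamma\tau^2}{x-x_0}.
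$$
On each side of $x_0$, the ratio $A/B$ is therefore a multiple of $|x-x_0|^{\gamma\tau^2}$. As $W(x_0)\ne0$, we have $B(x_0)\neq0$, and $A/B$ has a simple zero at $x_0$. This forces $\gamma\tau^2=1$ and $A/B\propto x-x_0$. Then $B^2\propto W$, which proves (4).

Conversely, for (4), the convolution formulas of Section A.2 show that $F_H/F>0$ when $\lambda=h^2/(2\tau^2+h^2)=t/(\tau^2+t)$. Taking Taylor polynomials of this function as $\Lambda$ gives $\nu=\infty$.

**Step 4: the rates.** If $\nu=\infty$, apply the upper bound of Proposition 2.1 at a fixed small $H$ with $b_H\equiv0$. The matching lower bound is $R_n(H)\gtrsim1/(1+nh)$ for $h\le1$.

Let $\nu$ be finite. Choose $\Lambda$ attaining it, with $\Lambda=0$ if $\nu=1$. There is a smooth function $u_\nu$ such that, uniformly on compact sets and in $\mu\in\mathbb R$,
$$
b(t,\Lambda(t)+\mu)=t^\nu u_\nu+\mu S+O(t^{\nu+1}+|\mu|t).
$$
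By (A3), $S\not\equiv0$. If $\nu\ge2$, then $u_\nu+\theta S\not\equiv0$ for every real $\theta$, since otherwise $\Lambda+\theta t^\nu$ would give a higher order. If $\nu=1$, the same holds for every $\theta\ge0$, and only $\mu=\lambda\ge0$ is needed.

In either case, compactness gives an interval $I$ and $h_0\in(0,1]$ such that $\|b_H\|_I\gtrsim t^\nu+|\mu|$ for all $h\le h_0$ and $\lambda\in[0,1]$. Proposition 2.1 yields
$$
R_n(H)\gtrsim h^{4\nu}+\frac1{1+nh}\gtrsim n^{-4\nu/(4\nu+1)}\tag{S12}
$$
on this and every larger interval. For the upper bound, take $h\asymp n^{-1/(4\nu+1)}$ and $\lambda=\Lambda(h^2/2)$. This $\lambda$ is nonnegative for large $n$, because $\gamma>0$ when $\nu\ge2$. ∎

### A.5 Proof of Theorem 3.4

It suffices to construct $F$ up to a positive constant. We then take von Mises errors of constant concentration and set $f\propto|F|$.

**Orders $1$ and $\infty$.** By Theorem 3.3(a), the model with $m_+=\arctan x$, $m_-=0$ and $g_\pm\propto\phi$ has order $1$. By Theorem 3.3(c), $F_z=(x+iz)\phi$ has order $\infty$.

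**Order $2$.** Extend the given curves smoothly to the line, keeping $m_+'>0>m_-'$. We can arrange that $m_+'=-m_-'=e^{-|x|}$ for large $|x|$, and that $\sin(m_+-m_-)\to\mp1$ as $x\to\pm\infty$. Define
$$
J(x)=\exp\int_0^x\frac{\sin(m_+-m_-)}{\sqrt{-m_+'m_-'}},\qquad g_z=\sqrt{J/|m_z'|}.
$$
Then (2) holds with $\gamma=1$. Both $g_z$ and $g_z'$ decay doubly exponentially, so (A1) holds, and (A3) is clear.

As $x\to\infty$, we have $\log J\sim-e^x$, $g_+'/g_+\sim-e^x/2$ and $(g_+'/g_+)'=O(e^x)$. By (S7), $V_+\sim e^{2x}/4$. Thus $V_+$ is not an affine function of $\log J$, and Step 2 of Section A.4 shows that $\nu=2$.

**Order $3$.** For $\gamma\in[0,1]$, consider the system
$$
A''=(V-2\gamma)A,\qquad B''=VB,\qquad U'=-AB,\qquad V=-\log U.\tag{S13}
$$
It is regular while $U>0$, and it preserves the constraint
$$
A'B-AB'=2\gamma U.\tag{S14}
$$
We construct solutions that decay at $+\infty$, and then choose $\gamma$ so that the solution has a reflection symmetry.

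*Step 1: the right tail.* For positive solutions, put $u=-B'/B$ and $y=AB/U$. These satisfy
$$
V'=y,\qquad u'=u^2-V,\qquad y'=y^2-2uy+2\gamma.\tag{S15}
$$
We solve (S15) first. Take $v=V$ as the independent variable, and write $u=\sqrt v+\xi_1$ and $y=2\sqrt v+\xi_2$. Then $d\xi/dv=M\xi+\rho$, where
$$
M=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad
\rho(v,\xi,\gamma)=\begin{pmatrix}\dfrac{\xi_1(\xi_1-\xi_2)}{2\sqrt v+\xi_2}-\dfrac1{2\sqrt v}\\[3mm]\dfrac{2\gamma}{2\sqrt v+\xi_2}-\dfrac1{\sqrt v}\end{pmatrix}.
$$
For $|\xi|\le1$, the function $\rho$ and its first derivatives in $\xi$ and $\gamma$ are $O(v^{-1/2})$. Also, $\|e^{-Mw}\|$ is integrable over $w\ge0$. For large $v_0$, the map
$$
\xi\longmapsto-\int_v^\infty e^{M(v-w)}\rho(w,\xi(w),\gamma)\,dw
$$
is therefore a contraction of the unit ball of bounded continuous functions on $[v_0,\infty)$, uniformly in $\gamma$. Its fixed point is the only solution with $|\xi|\le1$ on that half-line, and it depends continuously on $\gamma$.

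Set $x=\int_{v_0}^vdw/y$, which ranges over $[0,\infty)$, and define
$$
U=e^{-V},\qquad B=\exp\Big(-\int_0^xu\Big),\qquad A=yU/B.
$$
Then $B''=VB$, $U'=-AB$ and $A'/A=-u+2\gamma/y$. The last identity is (S14), and differentiating (S14) gives the equation for $A$.

If $v_0$ is large enough, $A$ and $B$ are positive with negative derivatives on $[0,\infty)$. As $x\to\infty$, we have $y\sim2x$, $A'/A\sim-x$ and $B'/B\sim-x$. So $A$, $B$ and their first derivatives decay faster than any exponential. The data at $x=0$ are continuous in $\gamma$, and we continue the solution to the left using (S13).

Two cases are simple. For $\gamma=0$, the function $A$ is a positive multiple of $B$. For $\gamma=1$, put $w=x+\sqrt{v_0+1}$. Then $(V,u,y)=(w^2-1,w,2w)$ solves (S15) with $|\xi|\le1$. By uniqueness, $A\propto we^{-w^2/2}$ and $B\propto e^{-w^2/2}$.

*Step 2: the largest zero of $A$.* Move left from $x=0$. While $A,B>0$, the function $U$ increases, so $V\le v_0$. The inequalities $A''\le v_0A$ and $B''\le v_0B$, with Gronwall's lemma, bound $A$ and $B$ on bounded intervals. Then $U$, $V$, $A'$ and $B'$ are also bounded there, so the solution continues. Moreover, $(A/B)'=2\gamma U/B^2\ge0$, so $B$ cannot vanish before $A$.

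Suppose that $A$ never vanishes. If $V<2\gamma$ somewhere, then $V-2\gamma$ stays below a negative constant to the left of that point. Then $A$ oscillates, a contradiction. If $V\ge2\gamma$ everywhere, then $A$ and $B$ are convex and decreasing. This gives $U\to\infty$ and $V\to-\infty$ as $x\to-\infty$, again a contradiction.

Thus $A$ has a largest zero $x_A<0$, with $A'(x_A)>0$. If $\gamma>0$, then $B(x_A)>0$ by (S14). The zero is simple, so $x_A$ and $B'(x_A)$ are continuous in $\gamma$. Now $B'(x_A)$ is positive at $\gamma=0$ and zero at $\gamma=1$. Let $\gamma_0\in(0,1]$ be the smallest value of $\gamma$ at which it vanishes.

*Step 3: the largest zero of $B$.* Let $0<\gamma<\gamma_0$. For $s\ge0$, define
$$
(A_R,B_R,U_R)(s)=(A,B,U)(x_A+s),\qquad(A_L,B_L,U_L)(s)=(-A,B,U)(x_A-s).
$$
Both triples solve (S13). Their initial data agree, except that $B_L'(0)=-B_R'(0)<0$. Near zero,
$$
(U_L-U_R)'=A_RB_R-A_LB_L=2A'(x_A)B'(x_A)s^2+O(s^3).
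$$
So $U_L>U_R$ for small $s>0$. Since $A/B$ is strictly increasing, $A_L$ stays positive for $s>0$ as long as $B_L$ does.

While $B_L>0$ and $U_L\ge U_R$, we have $V_L\le V_R$. Hence
$$
(A_R'A_L-A_RA_L')'=(V_R-V_L)A_RA_L\ge0,
$$
and likewise for $B$. With $\omega=2B(x_A)B'(x_A)>0$, integration gives
$$
(A_L/A_R)'\le0,\qquad(B_L/B_R)'\le-\omega/B_R^2.\tag{S16}
$$
Both ratios start at one. Thus $A_LB_L<A_RB_R$, and $U_L-U_R$ keeps increasing.

The comparison therefore persists as long as $B_L>0$. During that time $A_L$ and $B_L$ are bounded and $0<U_R\le U_L\le U(x_A)$, so the solution continues. Since $B_R$ is bounded, (S16) forces $B_L$ to reach zero at a finite time $T$.

So $B$ has a largest zero $x_B=x_A-T$, and $U(x_B)>0$. This zero is simple. Hence $x_B$ and $A'(x_B)$ are continuous in $\gamma\in[0,\gamma_0)$, with $x_B=x_A$ at $\gamma=0$.

*Step 4: the choice of $\gamma$.* At $\gamma=0$ we have $A'(x_B)>0$. At $\gamma=\gamma_0$, the two triples of Step 3 have identical initial data. The solution then exists on the whole line, and $B$ is positive everywhere. By continuous dependence, $T\to\infty$ as $\gamma\uparrow\gamma_0$.

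For $\gamma$ close to $\gamma_0$, we therefore have $x_A+T>0$, and so $A_R'(T)<0$. Also $A_L(T)>0$, because (S14) prevents $A$ and $B$ from vanishing together. By (S16),
$$
A'(x_B)=A_L'(T)\le\frac{A_L(T)A_R'(T)}{A_R(T)}<0.
$$
The intermediate value theorem gives $\gamma\in(0,\gamma_0)$ with $A'(x_B)=B(x_B)=0$. For this $\gamma$, reflection extends the solution to $\mathbb R$, with $A$ and $U$ even and $B$ odd about $x_B$. It decays at both ends, and $W=2\gamma U>0$ everywhere.

*Step 5: the model.* Put $F_z=A+izB$. This function never vanishes, because $W>0$. It is smooth, bounded and integrable, with a bounded derivative. Moreover,
$$
m_z'=-\frac{zW}{A^2+B^2}.
$$
In the right tail, $|m_z'|\le W/(2AB)=\gamma/y$, and the left tail follows by symmetry. So (A1) holds. Condition (A3) holds because $m_z'\ne0$ and $AB\not\equiv0$.

System (3) holds with $\kappa=1$, so $\nu\ge3$. The difference $F_+-F_-=2iB$ has a zero but is not identically zero, which is impossible in (4). Hence $\nu=3$. ∎

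### A.6 Proof of Proposition 4.1

We adapt the standard sample-splitting argument (Györfi et al., 2002, Chapter 7). Condition on the training sample. Let $L_H$ be the integrated loss of $\hat m_H$ on $I$, so that $\mathbb EL_H=R_n(H)$. Let $\ell_0=\min_{I\times\mathcal Z}\ell>0$. For one validation observation, put
$$
\zeta_H=\mathbf 1\{\tilde X\in I\}\{\cos(\tilde\Theta-m)-\cos(\tilde\Theta-\hat m_H)\}.
$$
Its conditional mean lies in $[\ell_0L_H,L_H]$, its conditional second moment is at most $2L_H$, and $|\zeta_H|\le2$.

Let $\theta=\ell_0/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional expectation of $e^{-\theta\zeta_H}$ is at most $e^{-\theta\ell_0L_H/2}$. Write $\bar\zeta_H$ for the validation average. Jensen's inequality gives
$$
\mathbb E\max_{H\in\mathcal H_n}\big(\ell_0L_H/2-\bar\zeta_H\big)\le\frac{\log|\mathcal H_n|}{n\theta}.
$$
Since $\hat H$ minimizes $\bar\zeta_H$,
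$$
\mathbb EL_{\hat H}\le\frac2{\ell_0}\min_{H\in\mathcal H_n}R_n(H)+\frac{8\log|\mathcal H_n|}{\ell_0^2\,n}.
$$
Choose $h$ on the grid, of order $n^{-1/(4\nu+1)}$ for finite $\nu$, and close to a small positive constant in the zero-bias cases. Round the corresponding $\lambda$ to the grid. This changes $b_H$ by $O(1/n)$, so Proposition 2.1 gives the stated bounds. ∎

### A.7 Proof of Proposition 4.2

The true model has the form (4), so $R_n^*(h_0)\asymp n^{-1}$ for every $h_0\in(0,1]$.

Let $\ell_+\ne\ell_-$ be the two mean resultant lengths. The pooled model satisfies (A1)–(A3), and its mean resultant length is constant. Its function $g_z$ is therefore proportional to $\phi(x)\sqrt{1+x^2}/\ell_z$. Since $m_z'=-z/(1+x^2)$, in the pooled model
$$
g_+^2m_+'+g_-^2m_-'\ \propto\ (\ell_-^{-2}-\ell_+^{-2})\,\phi^2\not\equiv0.
$$
By Theorem 3.3(a), that model has order $1$. Take $h_0$ and $I$ as in (S12) for that model, and write $H_n=(h_n,\lambda_n)$. Then
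$$
h_n^4\lesssim R_n^{\mathrm{pool}}(H_n)\lesssim n^{-4/5},
$$
so $h_n\lesssim n^{-1/5}$. Proposition 2.1, applied to the true model, gives $R_n(H_n)\gtrsim1/(1+nh_n)\gtrsim n^{-4/5}$. ∎
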